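# Minkowski-Type Theorems without Sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex polytope can be divided into regions of prescribed measures by a power diagram of any $n$ given sites. The sites serve only to fix the unit normal $v_{ij}$ of a hyperplane separating regions $i$ and $j$. We determine which other choices of normals work. Convex partitions with given normals exist for all nonvanishing densities and all positive capacities if and only if the origin lies in the convex hull of $v_{ij},v_{jk},v_{ki}$ for every triple $i,j,k$. The partition is then unique. This covers both power diagrams and rectangular floorplans, and in general there is no underlying transportation cost. In the plane the admissible normals have $\binom n2$ degrees of freedom, against $2n-3$ for sites, and every convex partition of a convex polygon has admissible normals. Hence its areas can be changed at will without turning an edge, provided that adjacencies may change. In higher dimensions we show that all admissible normals arise by substitution from planar ones and from sites.

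**Key Words.** Power diagrams, Convex partitions, Minkowski's theorem, Floorplans.

## 1. Introduction

This paper determines which prescriptions of facet directions allow a convex polytope to be divided into convex regions of arbitrary measures.

Our starting point is the Minkowski-type theorem of Aurenhammer, Hoffmann, and Aronov [4]. Given *sites* $s_1,\dots,s_n$ and a continuous, nonvanishing probability density on the unit cube, some power diagram of the sites has regions of any desired measures, called *capacities*. The authors point out that this is surprising, because the facet between regions $i$ and $j$ is forced to be orthogonal to $s_j-s_i$. These directions are, in fact, all that the sites contribute. We therefore discard the sites and prescribe the directions themselves.

A *normal system* $V$ consists of unit vectors $v_{ij}=-v_{ji}$, one for each ordered pair of distinct indices. A *$V$-partition* is a convex partition in which regions $i$ and $j$ are separated by a hyperplane with normal $v_{ij}$, pointing from $i$ to $j$. We call $V$ *coherent* if the convex hull of $v_{ij},v_{jk},v_{ki}$ contains the origin for every triple of distinct indices.

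Our main result is that $V$-partitions exist for all nonvanishing densities and all positive capacities exactly when $V$ is coherent, and that they are then unique. Thus the theorem of [4] depends only on a property of three sites at a time.

Two classes of coherent systems have been treated before. The first comes from sites, where uniqueness follows from optimal transport [6]. Subdividing regions recursively gives the hierarchical partitions of Akopyan and Karasev [1]; see also [14]. Bourne *et al.* [5] show that these are exactly the limits of power diagrams with fixed capacities. The second class consists of the planar systems with axis-parallel normals. These are the sequence pairs of Murata *et al.* [16], and their partitions are floorplans. Here our theorem essentially amounts to results of Wimer *et al.* [19] and Eppstein *et al.* [8] for areas, and of Felsner [9] for general densities. For other slopes, the closest work we know is that of Kenyon [15] on families of convex tilings with fixed edge directions. He shows, among other things, that the shapes of the tiles can be prescribed up to homothety, and that areas and orientations determine a tiling within its family.

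Coherence itself is not a new condition. Together with a condition on quadruples, it occurs in Sinha's description of limits of point configurations [18]. In the plane, a coherent system is an allowable sequence in the sense of Goodman and Pollack [11], with a direction attached to each move. Our theorem applies whether or not that sequence can be realized by points.

The gain in the plane is considerable. Take $n$ sites, no three collinear, and perturb their $\binom n2$ normals slightly and independently. The system stays coherent, whereas the normals of sites depend on only $2n-3$ parameters. There are then no weights to adjust and no sum of squares to minimize, so different proofs are needed.

Section 2 states the theorem and proves its easier parts. Section 3 treats the plane. Existence is obtained from a sweep governed by a differential equation. Uniqueness follows from a statement that involves no measure: of two different $V$-partitions, one has a region properly contained in its counterpart. Section 4 reduces coherent systems in higher dimensions to planar systems and sites. Section 5 shows that *every* convex partition of a convex polygon is a $V$-partition for some coherent $V$. Section 6 gives applications to deformations, to finite point sets, and to computing the partition when the density is log-concave.

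## 2. An Equivalence Theorem

Throughout, $K\subset\mathbb E^d$, $d\ge2$, is a convex polytope with nonempty interior, and $N=\{1,\dots,n\}$. A *distribution* on $K$ is a probability measure $\mu$ with a density that is positive almost everywhere in $K$ and zero outside. A *capacity vector* $c$ has $n$ positive entries with sum 1.

A *convex partition* $P=(P_1,\dots,P_n)$ of $K$ consists of convex polytopes with union $K$ whose interiors are nonempty and pairwise disjoint. Its capacities are the numbers $\mu(P_i)$. It is a $V$-partition if
$$\langle y-x,v_{ij}\rangle\ge0\qquad\text{for all }x\in P_i,\ y\in P_j,\ i\ne j. \tag{1}$$
Coherence of $V$ means that, for any distinct $i,j,k$,
$$\alpha v_{ij}+\beta v_{jk}+\gamma v_{ki}=0\qquad\text{for some }\alpha,\beta,\gamma\ge0,\text{ not all zero}. \tag{2}$$

**THEOREM 1.** *If the normal system $V$ is coherent, then for every distribution on $K$ and every capacity vector $c$ there is exactly one $V$-partition of $K$ with capacities $c$. If $V$ is not coherent, then there are a distribution and a capacity vector for which no such partition exists.*

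The proof is divided into several statements and is completed in Section 4. We begin with two reformulations.

Call a vector $u$ *generic* if it is orthogonal to no $v_{ij}$, and write $i<_u j$ if $\langle u,v_{ij}\rangle>0$. Condition (2) fails exactly when some generic $u$ has positive inner product with all three vectors. A tournament without directed triangles is transitive, so we have:

**OBSERVATION 1.** *$V$ is coherent if and only if $<_u$ is a linear order for every generic $u$.*

For a vector $t$ of real *offsets* $t_{ij}=-t_{ji}$, put
$$P_i(t)=\{x\in K\mid \langle x,v_{ij}\rangle\le t_{ij}\text{ for all }j\ne i\}.$$
These sets overlap only within hyperplanes. Their measures are continuous in $t$ and sum to at most 1.

**OBSERVATION 2.** *If $\mu(P_i(t))\ge c_i$ for all $i$, then $P(t)$ is a $V$-partition with capacities $c$. Every $V$-partition equals $P(t)$ for some $t$ with $|t_{ij}|\le\max_{x\in K}|x|$.*

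PROOF. In the first assertion all inequalities must be equalities. The union of the sets is closed and has full measure, so it is $K$. For the second assertion, take the offsets of separating hyperplanes given by (1). Then $P_i\subseteq P_i(t)$ for all $i$, and comparing volumes gives equality. □

**LEMMA 1.** *The second assertion of Theorem 1 holds.*

PROOF. Let $u$ have positive inner product with $v_{12},v_{23},v_{31}$. We may assume that both the origin and $u$ are interior to $K$. Choose $r>0$ smaller than these three inner products, and so small that the ball $B$ of radius $r$ about the origin lies in $K$. The set
$$Y=\{x\in K\mid \langle x,v_{12}\rangle,\ \langle x,v_{23}\rangle,\ \langle x,v_{31}\rangle>r\}$$
has nonempty interior. Choose $\mu$ with $\mu(B)>3/4$, and then $c$ with $c_1=c_2=c_3>1/4$ and $3c_1>1-\mu(Y)$.

In a $V$-partition with these capacities, each of $P_1,P_2,P_3$ meets $B$. Since $P_2$ does, (1) gives $\langle x,v_{12}\rangle\le r$ on $P_1$. So $P_1$ misses $Y$, and likewise $P_2$ and $P_3$ miss $Y$. This contradicts the choice of $c$. □

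We call $V$ a *site system* if there are distinct points $s_i$ such that $s_j-s_i$ is always a positive multiple of $v_{ij}$. This is the known case [4], [6]. We derive it in the form needed later.

**LEMMA 2.** *The first assertion of Theorem 1 holds for site systems, and their $V$-partitions are power diagrams restricted to $K$.*

PROOF. Scale and translate $K$ into the unit cube. Approximate the density of $\mu$ in $L^1$ by continuous positive probability densities on the cube. For each of these, Theorem 3 of [4] provides a power diagram of the sites with capacities $c$. The offsets of these diagrams are bounded, and any accumulation point $t$ satisfies $\mu(P_i(t))=c_i$. This proves existence.

Let $P$ be any $V$-partition, and consider the vector field equal to $s_i$ on $P_i$. Its distributional derivative in the interior of $K$ is carried by the interfaces $P_i\cap P_j$, with surface density $(s_j-s_i)v_{ij}^{T}$. This matrix is symmetric and positive semidefinite, so the field is the gradient of a convex function $\varphi$. Hence $\varphi(x)=\max_i(\langle s_i,x\rangle+w_i)$ for suitable $w_i$, and $P$ is a power diagram. If $Q\ne P$ is a convex partition with the same capacities, then
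$$\sum_i\int_{P_i}\langle s_i,x\rangle\,d\mu-\sum_i\int_{Q_i}\langle s_i,x\rangle\,d\mu=\sum_i\int_{Q_i}\big(\varphi(x)-\langle s_i,x\rangle-w_i\big)\,d\mu>0 .$$
If $Q$ were a $V$-partition too, the opposite inequality would hold as well. □

## 3. Partition Theorems in the Plane

In this section $d=2$ and $V$ is coherent. We prove existence first.

**LEMMA 3.** *For every distribution $\mu$ on $K$ and every capacity vector $c$ there is a $V$-partition with capacities $c$.*

PROOF. After a similarity transformation, $K$ lies in the unit square of the $(\xi,\tau)$-plane and $(1,0)$ is generic. Number the indices according to $<_{(1,0)}$. For $p<q$, the normal $v_{pq}$ is then a positive multiple of $(1,-\sigma_{pq})$ for some number $\sigma_{pq}$. Thus an edge between regions $p$ and $q$ should move with speed $d\xi/d\tau=\sigma_{pq}$ along a rising horizontal line. For generic $u=(\theta,1)$ and $p<q$,
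$$p<_u q\iff\sigma_{pq}<\theta . \tag{3}$$
Add two dummy indices $0$ and $n+1$, and put $\sigma_{pq}=0$ if $p=0$ or $q=n+1$. Let $\bar\sigma=\max|\sigma_{pq}|$.

*Step 1: curved regions with the right capacities.* Fix $\varepsilon>0$. For positions $z_0,\dots,z_n$, define the widths $\ell_j=z_j-z_{j-1}$ and the numbers
$$\pi_j=\min\{1,\max\{0,\ell_j/\varepsilon\}\}\quad(j\in N),\qquad \pi_0=\pi_{n+1}=1,$$
$$f_{pq}=\pi_p\pi_q\prod_{p<j<q}(1-\pi_j)\qquad(0\le p<q\le n+1).$$
If each index $j$ is selected independently with probability $\pi_j$, then $f_{pq}$ is the probability that $p$ and $q$ are consecutive selected indices. Therefore
$$\sum_{p\le a<q}f_{pq}=1\qquad(0\le a\le n). \tag{4}$$
Let the positions move, for $0\le\tau\le1$, according to
$$z_a'=\sum_{p\le a<q}f_{pq}\,\sigma_{pq}\qquad(0\le a\le n). \tag{5}$$
We start with $z_0=0$ and with widths $\lambda$ in the simplex $\Delta=\{\lambda\in\mathbb R^n\mid\lambda\ge0,\ \sum\lambda_j=1\}$. The right side of (5) is Lipschitz in $z$ and bounded by $\bar\sigma$. So there is a unique solution, and it depends continuously on $\lambda$. We have $z_0\equiv0$, $z_n\equiv1$, and
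$$\ell_j'=\sum_{q>j}f_{jq}\sigma_{jq}-\sum_{p<j}f_{pj}\sigma_{pj}. \tag{6}$$
As $\sum_q f_{jq}=\sum_p f_{pj}=\pi_j$, this gives $|\ell_j'|\le2\bar\sigma|\ell_j|/\varepsilon$. Hence a width that starts positive stays positive, and one that starts at zero stays zero.

It follows that the open sets
$$O_j=\{(\xi,\tau)\mid 0<\tau<1,\ z_{j-1}(\tau)<\xi<z_j(\tau)\}$$
partition the square up to a null set. The map $\lambda\mapsto(\mu(O_j))_{j\in N}$ is continuous and sends each face of $\Delta$ into itself. By the standard degree argument, such a map is onto. We choose $\lambda$ so that $\mu(O_j)=c_j$ for all $j$.

*Step 2: the limit has the right speeds.* Let $\varepsilon\to0$ along a sequence for which the functions $z_a$ converge uniformly and the functions $f_{pq}$ converge weak-$*$ in $L^\infty[0,1]$. From now on $z_a,\ell_j,f_{pq},O_j$ refer to the limit. The $z_a$ are Lipschitz, $\mu(O_j)=c_j$, $f_{pq}\ge0$, and the linear relations (4)–(6) hold almost everywhere. On any compact subset of $\{\tau\mid\ell_j(\tau)>0\}$ we had $\pi_j=1$ for small $\varepsilon$. Hence, for almost all $\tau$,
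$$\ell_j>0\ \Rightarrow\ f_{pq}=0\text{ whenever }p<j<q,\qquad\qquad \ell_j=0\ \Rightarrow\ \ell_j'=0. \tag{7}$$
The second implication holds because $\ell_j\ge0$.

Fix $\tau$ at which all these relations hold. Let $i<k$ be indices in $N$ of positive width such that all widths between them vanish. We claim that
$$z_i'=\dots=z_{k-1}'=\sigma_{ik}. \tag{8}$$
The derivatives are equal to each other by (7). Call $(p,q)$ an *arc* if $i\le p<q\le k$ and $f_{pq}>0$. By (7), only arcs contribute to (4) and (5) for $i\le a<k$. Let $U$ be the set of endpoints of arcs; it contains $i$ and $k$. For any other $j\in U$, relations (4), (6), and (7) give
$$\sum_p f_{pj}=\sum_q f_{jq}>0,\qquad \sum_p f_{pj}\sigma_{pj}=\sum_q f_{jq}\sigma_{jq}.$$
So the arcs entering $j$ and those leaving $j$ have the same weighted mean of $\sigma$.

Take a generic $u=(\theta,1)$. If such a $j$ were first in $U$ under $<_u$, then by (3) all entering arcs would have $\sigma>\theta$ and all leaving arcs $\sigma<\theta$. This is impossible, and for the same reason $j$ is not last. Thus the two extreme elements of $U$ are $i$ and $k$.

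If $\theta>\sigma_{ik}$, then $i$ is first, and $\sigma_{iq}<\theta$ for every arc $(i,q)$. If $\theta<\sigma_{ik}$, then $i$ is last, and $\sigma_{iq}>\theta$ for every such arc. Letting $\theta$ tend to $\sigma_{ik}$ from both sides, we get $\sigma_{iq}=\sigma_{ik}$ for all these arcs. Now (4) and (5) with $a=i$ prove (8).

*Step 3: the limit regions are separated.* Let $u=(\theta,1)$ be generic, let $I\subseteq N$ be a final segment of $<_u$, and let $\chi$ be the indicator function of $\bigcup_{j\in I}O_j$. For a smooth $\psi\ge0$ with compact support in the open square, integration by parts yields
$$-\iint\chi\,\partial_u\psi=\int_0^1\sum_{j\in I}\Big[(\theta-z_{j-1}')\,\psi(z_{j-1},\tau)-(\theta-z_j')\,\psi(z_j,\tau)\Big]d\tau .$$
For almost every $\tau$, the terms with $\ell_j=0$ vanish. By (8), the others add up to
$$\sum\big(1_I(k)-1_I(i)\big)(\theta-\sigma_{ik})\,\psi(z_i,\tau),$$
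summed over the consecutive pairs $i<k$ of indices of positive width. Each summand is nonnegative by (3). So $\partial_u\chi\ge0$ as a distribution. In particular, $\chi$ cannot be 1 near a point $x$ and 0 near a point reached from $x$ in direction $u$ within the open square.

Suppose that $x\in O_i$, $y\in O_j$, and $\langle y-x,v_{ij}\rangle<0$. After perturbing the points, and exchanging their roles if necessary, $y-x$ is a positive multiple of a generic $u=(\theta,1)$. Then $j<_u i$, and the final segment starting at $i$ gives a contradiction.

Hence there are offsets $t$ with $O_i\cap K\subseteq P_i(t)$ for all $i$. Observation 2 finishes the proof. □

Uniqueness in the plane is an immediate consequence of the next theorem. It resembles Alexandrov's theorem on convex polyhedra with parallel faces [2], but no translations are involved. The proof ends with a count of corners in the manner of Cauchy; compare [12], and [8] for floorplans. Note that the two partitions may have different combinatorial structures.

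**THEOREM 2.** *Let $V$ be coherent, and let $P\ne Q$ be $V$-partitions of a convex polygon $K$. Then, for some $i$, one of $P_i$ and $Q_i$ is a proper subset of the other.*

PROOF. Assume the contrary.

*Step 1: general position.* Take an index $h$ with $P_h\ne Q_h$, and an interior point $o$ of $P_h$ that is not on the line of any side of a region of $P$ or $Q$. Let $R$ be the image of $Q$ under the homothety with center $o$ and ratio $1+\varepsilon$. It is a $V$-partition of a polygon containing $K$ in its interior. For a suitable small $\varepsilon>0$:

(a) for no $i$ does one of $P_i,R_i$ contain the other;

(b) no corner of a region of one partition lies on the boundary of a region of the other.

Indeed, (b) excludes only finitely many $\varepsilon$. If $P_i\ne Q_i$, then (a) holds for $\varepsilon=0$ and hence for small $\varepsilon$. If $P_i=Q_i$, then $o\notin P_i$, so some function $\langle x-o,w\rangle$ is positive on $P_i$. Its minimum and its maximum are both larger on $R_i$ than on $P_i$, which gives (a).

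By (b), sides of $P$ and of $R$ meet only transversally, and each nonempty set $Z_i=P_i\cap R_i$ has interior points. The $Z_i$ are pairwise disjoint. For a point of $Z_i\cap Z_j$ would lie in the relative interior of a side of $P_i$ and of a side of $R_i$, and both sides would be orthogonal to $v_{ij}$.

*Step 2: a directed graph.* Triangulate $K$ so that each triangle lies in some $P_i\cap R_j$, and give that triangle the *label* $(i,j)$. The labels of two triangles with a common edge differ in at most one entry.

A triangle with label $(i,j)$, $i\ne j$, directs its edge $xy$ from $x$ to $y$ if $\langle y-x,v_{ij}\rangle>0$. No conflict arises. Suppose, for instance, that the other triangle at $xy$ has label $(i',j)$ with $i'\ne i,j$. Then $y-x$ is orthogonal to $v_{ii'}$, so by (2) its inner products with $v_{ij}$ and $v_{i'j}$ cannot have strictly opposite signs. The case of a label $(i,j')$ is the same. Direct all remaining edges arbitrarily. A triangle whose label has distinct entries directs at least one of its edges clockwise and one counterclockwise, so it is not a directed cycle.

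Add a vertex $\omega$ with an edge directed to every vertex on the boundary of $K$. This gives a triangulation of the sphere, and none of the new triangles is a directed cycle. Now contract each nonempty $Z_i$ to a single vertex. Since the $Z_i$ are convex and disjoint, we obtain a loopless map on the sphere whose faces are triangles and digons.

A digon comes from a triangle outside $Z_i$ with one edge on $Z_i$. If its label is $(i,j)$, then $v_{ij}$ is the outer normal of $Z_i$ along that edge, and both other edges leave $Z_i$. If its label is $(j,i)$, or if it contains $\omega$, both other edges enter $Z_i$. Thus no face is a directed cycle.

*Step 3: every vertex except $\omega$ has an entering and a leaving edge.* Consider first a contracted set $Z_i$. By (a), the boundary of $R_i$ passes through the interior of $P_i$. So $Z_i$ borders a triangle with a label $(i,j)$, and has leaving edges. Likewise the boundary of $P_i$ passes through the interior of $R_i$. So $Z_i$ borders a triangle that has a label $(j,i)$ or contains $\omega$, and has entering edges.

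Next let $x\ne\omega$ be a vertex in no $Z_i$. Choose $j$ with $x\in R_j$; then $x\notin P_j$. Choose $y$ interior to $P_j$ such that $u=y-x$ is generic and parallel to no edge. The segment from $x$ to $y$ first enters a triangle at $x$, with label $(i,k)$, say. Applying (1) to $P$ gives $i<_u j$. Applying it to $R$ gives $j=k$ or $j<_u k$. Hence $\langle u,v_{ik}\rangle>0$. As $u$ is a positive combination of the two edge vectors of the triangle at $x$, one of these edges leaves $x$.

If $x$ is on the boundary of $K$, an edge enters it from $\omega$. Otherwise, the same argument with $P$ and $R$ exchanged gives a triangle at $x$ with a label $(k,i)$ and a direction $u$ into it such that $i<_u k$. Then $\langle u,v_{ki}\rangle<0$, and an edge enters $x$.

*Step 4: counting.* Let the map have $\nu$ vertices, $e$ edges, and $f$ faces, and so $2e$ corners. At each vertex except $\omega$, at least two corners lie between an entering and a leaving edge. Each face has two corners at which both edges enter or both leave. With Euler's formula,
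$$2e\ge2(\nu-1)+2f=2e+2,$$
a contradiction. □

## 4. Higher Dimensions

We now describe all coherent systems. Call a system *planar* if its normals lie in a two-dimensional subspace. A set $M\subseteq N$ is a *module* if, for each $k\notin M$, the normal $v_{ki}$ is the same for all $i\in M$. The system is *prime* if it has no module with $1<|M|<n$. A subset of $N$ is said to have one of these properties of systems if the restriction of $V$ to it does.

**THEOREM 3.** *A prime coherent system is planar or is a site system.*

For axis-parallel normals this is a form of Gallai's theorem on edge colorings without three-colored triangles [10]. It may also be compared with the fact that simple cell complexes in dimension at least three are power diagrams [3].

The following is read off from (2).

**OBSERVATION 3.** *In a coherent system, if a linear subspace contains $v_{ki}$ and $v_{kj}$ but not $v_{ij}$, then $v_{ki}=v_{kj}$.*

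Call $S\subseteq N$ *solid* if the restriction of $V$ to $S$ is realized by sites that do not lie in a plane. Theorem 3 follows from the next two lemmas.

**LEMMA 4.** *A prime coherent system with a solid subset is a site system.*

PROOF. Let $S$ be a largest solid subset, with sites $s_i$. For $k\notin S$, consider the lines $L_i=s_i+\mathbb Rv_{ik}$, $i\in S$. By (2), any two are coplanar. They do not all lie in one plane, so they have a unique common point $s_k$, possibly at infinity. We note two facts.

(a) If $s_k$ is at infinity, then $v_{ki}$ is the same for all $i\in S$. Indeed, Observation 3 gives $v_{ki}=v_{kj}$ whenever $L_i\ne L_j$, and not all the lines coincide.

(b) If $s_k$ is finite and $s_k\ne s_i$, then $v_{ik}$ is a *positive* multiple of $s_k-s_i$. To see this, take a site $s_j\notin L_i$. The sides of the triangle $s_is_js_k$ satisfy only one linear relation, up to a factor, so (2) determines the signs.

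By (b) and the maximality of $S$, a finite $s_k$ coincides with a site. For $m\in S$, let $M=\{k\in N\mid s_k=s_m\}$. We claim that $M$ is a module. Let $k\in M\setminus\{m\}$ and $l\notin M$. If $l\in S$, then $v_{lk}=v_{lm}$ by (b).

If $l\notin S$, replace $m$ by $k$ in $S$. By (b), the resulting set $S'$ is solid, with the same sites. The point $s_l$ is already determined by the lines through the sites of $S\setminus\{m\}$, since these sites are not collinear. So $s_l$ is the same for $S$ and $S'$. Facts (a) and (b), applied to both sets, give $v_{lk}=v_{lm}$.

Primality now forces $M=\{m\}$ for every $m\in S$. Hence all $s_k$ with $k\notin S$ are at infinity. By (a), $S$ is a module, and so $S=N$. □

For the other case we use a theorem of Ehrenfeucht and Rozenberg [7], which holds for arbitrary labelings of ordered pairs. In our terms it says that *a prime system on $n\ge5$ indices has a prime subset of size $n-1$ or $n-2$.*

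**LEMMA 5.** *A prime coherent system without a solid subset is planar.*

PROOF. We use induction on $n$. For $n\le3$ the assertion follows from (2).

Suppose first that $n=4$ and that no triple is prime. For a line $L$ spanned by a normal, form the graph of all pairs with $v_{ij}\in L$. If $ij$ is an edge and $k$ is outside its component, then the only possible two-element module of $\{i,j,k\}$ is $\{i,j\}$. Thus the components are modules, and the graph is connected. It uses at least three of the six pairs, so there are at most two such lines $L$.

In all other cases there is a prime subset $S$ with $|S|\ge3$ and $1\le|N\setminus S|\le2$. By induction, its normals lie in a two-dimensional subspace $\Pi$. Let $H$ be the graph of all pairs with $v_{ij}\notin\Pi$. By Observation 3, the components of any induced subgraph of $H$ are modules of the corresponding subset.

*Claim.* Let $T$ be a prime subset with $|T|\ge3$ and no edges of $H$. If $k\notin T$ has at least two neighbors in $T$, then $v_{ki}$ is the same for all $i\in T$.

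The neighbors of $k$ in $T$ form a module of $T$, so they make up all of $T$. For $i,j\in T$, coherence gives $\alpha v_{ki}+\beta v_{ij}=\gamma v_{kj}$, and reduction modulo $\Pi$ shows that $\alpha,\gamma>0$. Hence the rays from the origin in the directions $v_{ki}$ meet a common translate $\Pi'\ne\Pi$ of $\Pi$, in points $s_i$. Moreover, $s_j-s_i$ is a nonnegative multiple of $v_{ij}$. Indices with the same point therefore form a module of $T$, so the points are all equal or all distinct.

If they were distinct, they could not be collinear, because two consecutive points on a line would form a module. Together with $s_k=0$ they would make $T\cup\{k\}$ solid. So they are all equal, and the claim follows.

Suppose that $H$ has an edge. Then $H$ is connected, by primality. It has no edges within $S$, so some $k\notin S$ has two neighbors in $S$. By the claim, $v_{ki}$ equals a fixed vector $w\notin\Pi$ for all $i\in S$. As $S$ is not a module, $N=S\cup\{k,l\}$, where $v_{li}$ is not constant on $S$. By the claim again, $l$ has at most one neighbor in $S$.

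If $S\cup\{l\}$ is prime, then $l$ has no neighbor in $S$, and we put $T=S\cup\{l\}$. Otherwise $S\cup\{l\}$ has a nontrivial module. It is not $S$, and $S$ is prime, so it has the form $\{p,l\}$. In this case we put $T=(S\setminus\{p\})\cup\{l\}$, which carries a copy of the system on $S$.

In both cases the claim applies to $T$ and $k$, and gives $v_{kl}=w$. Then $S\cup\{l\}$ is a module of $N$, a contradiction. So $H$ has no edges. □

PROOF OF THEOREM 1. In view of Lemma 1, let $V$ be coherent. We use induction on $n$, for all $K$ and $\mu$ simultaneously. Site systems are covered by Lemma 2.

If $V$ is planar, project $K$ and $\mu$ orthogonally to a plane containing the normals. This gives a distribution on a convex polygon. Each $P_i(t)$ is the part of $K$ above the corresponding planar set. Existence and uniqueness therefore follow from Observation 2, Lemma 3, and Theorem 2.

Otherwise, Theorem 3 provides a module $M$ with $1<|M|<n$. Let $V'$ be the system obtained by keeping only one index $m$ of $M$, and give $m$ the capacity $\sum_{i\in M}c_i$. By induction, $K$ has a unique $V'$-partition with these capacities. Again by induction, its region $m$ has a unique subdivision with the normals and measures prescribed for $M$. The result is a $V$-partition with capacities $c$.

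Every such $V$-partition $P$ arises in this way. Indeed, the convex hull of $\bigcup_{i\in M}P_i$ is separated from each $P_k$, $k\notin M$, by a hyperplane with normal $v_{mk}$. Its interior thus meets none of these $P_k$, so the hull equals $\bigcup_{i\in M}P_i$. Merging the regions of $M$ therefore yields a $V'$-partition. □

## 5. Finding Normals for a Given Partition

Power diagrams are rather special among planar convex partitions. We show that coherence, by contrast, excludes no planar partition at all.

**THEOREM 4.** *Every convex partition of a convex polygon is a $V$-partition for some coherent system $V$.*

Let $C_1,\dots,C_n$ be the interiors of the regions. Given a unit vector $u$, we regard $u$ as pointing up, and its clockwise rotation $h(u)$ by a right angle as pointing right. The *shadow* of $C_i$ is the open interval $\langle C_i,h(u)\rangle$. We say that $i$ is *left of* $j$ if the shadow of $C_i$ lies entirely before that of $C_j$. If the shadows overlap, then one of the two sets is below the other on every vertical line meeting both. We write $i\to_u j$ if $C_i$ is the lower one.

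This relation is acyclic, as shown by Guibas and Yao [13]. (A shortest cycle is chordless in the interval graph of the shadows, so it is a triangle. But then one vertical line meets all three sets.) Let $\prec_u$ be its transitive closure. Write $i\lhd_u j$ if $i\prec_u j$, or if $i$ and $j$ are incomparable under $\prec_u$ and $i$ is left of $j$.

**OBSERVATION 4.** *The relation $\lhd_u$ is a linear order, and $\lhd_{-u}$ is its reverse.*

PROOF. Only the absence of directed triangles needs proof. Clearly, such a triangle must have exactly one comparable pair, say $i\prec_u j$, with $j$ left of $k$ and $k$ left of $i$. The shadows along a chain from $i$ to $j$ cover the shadow of $C_k$. So $k$ is comparable to a member of the chain, and hence to $i$ or $j$. This is a contradiction. □

We want each pair to change its order only once while $u$ makes a half-turn. This rests on the following lemma.

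**LEMMA 6.** *Let $u'$ arise from $u$ by a counterclockwise rotation through an angle strictly between $0$ and $\pi$, and let $i$ be left of $j$ for both directions. If $j\prec_u i$, then $j\prec_{u'}i$.*

PROOF. Use the coordinates $\xi=\langle x,h(u)\rangle$ and $\eta=\langle x,h(u')\rangle$. Motion in direction $u$ fixes $\xi$ and increases $\eta$. Motion in direction $u'$ fixes $\eta$ and decreases $\xi$. Both coordinates are larger on $C_j$ than on $C_i$.

Take a shortest chain $j=k_0\to_u\dots\to_u k_r=i$, and choose $\xi_a$ in the shadows of both $C_{k_{a-1}}$ and $C_{k_a}$. Nonconsecutive members have disjoint shadows, since otherwise there would be a shortcut or a cycle. So the sequence $\xi_1,\dots,\xi_r$ is monotone, and it decreases because $i$ is left of $j$.

We obtain a polygonal path from a point of $C_j$ to a point of $C_i$ along which $\xi$ never increases. It alternates between steps in direction $u$, taken at the abscissas $\xi_a$, and closed *inner segments*, each contained in one of the sets. We count the starting point as an inner segment. Let $\eta_0$ be the value of $\eta$ at the end of the path, and put $J=\{j\}\cup\{k\mid j\prec_{u'}k\}$.

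Consider the points with $\eta\ge\eta_0$ on inner segments in sets $C_k$ with $k\in J$. The starting point is one of them. Choose such a point $p$ with smallest $\eta$. Any later point of the path at the same level is reached from $p$ in direction $u'$. So if it lies in some $C_l$, then $l\in J$.

Suppose that $\eta(p)>\eta_0$, and let $q$ be the last point of the path at level $\eta(p)$. After $q$ the coordinate $\eta$ decreases, which is possible only on an inner segment. That segment lies in a set $C_l$ with $l\in J$, contrary to the choice of $p$. Hence $\eta(p)=\eta_0$, and the endpoint of the path shows that $i\in J$. □

PROOF OF THEOREM 4. Fix a pair $i<j$, and traverse the unit circle counterclockwise. The directions for which $i$ is left of $j$ form a nonempty closed arc $A$ of length less than $\pi$. For $u_0\in A$, the vector $h(u_0)$ is the normal of a separating line, pointing from $C_i$ to $C_j$.

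On the open arc from $-A$ to $A$ the shadows overlap and $\langle u,h(u_0)\rangle>0$, so $i\to_u j$ there. Within $A$ we have $j\lhd_u i$ exactly when $j\prec_u i$. By Lemma 6, there is thus a $u^*\in A$ such that, within $A$, we have $i\lhd_u j$ before $u^*$ and $j\lhd_u i$ after $u^*$. By the reversal property, $i\lhd_u j$ holds on the whole open half-circle from $-u^*$ to $u^*$, and $j\lhd_u i$ holds on the opposite one.

Put $v_{ij}=h(u^*)=-v_{ji}$. Then (1) holds, and $<_u$ coincides with $\lhd_u$ for every generic $u$. By Observations 1 and 4, the system is coherent. □

## 6. Some Applications

We first describe, in every dimension, the partitions to which Theorem 1 applies.

**COROLLARY 1.** *A convex partition of $K$ is a $V$-partition for some coherent $V$ if and only if it can be obtained from $K$ by repeatedly subdividing one region, either by a power diagram or by the prisms over a convex partition of its orthogonal projection to a plane.*

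PROOF. Necessity follows from the proof of Theorem 1 and from Lemma 2. Conversely, each single subdivision has coherent normals, by Theorem 4 in the case of prisms. Let the new regions inherit from the subdivided region their normals toward all other regions. A triple with exactly two new regions $i,j$ has $v_{ki}=v_{kj}$ and so satisfies (2). All other triples satisfy (2) by induction. □

**COROLLARY 2.** *For coherent $V$ and a fixed distribution, the capacities define a homeomorphism from the space of $V$-partitions, with the Hausdorff metric, onto the open simplex of capacity vectors.*

*In particular, any convex partition of a convex polygon can be deformed continuously, through convex partitions, to one with any given positive areas of the same sum. Adjacencies may change, but the edge between any two regions has the same direction whenever it is present.*

PROOF. The map is continuous, and it is bijective by Theorem 1. Let capacity vectors converge to $c$, and take bounded offsets for their partitions. By Observation 2, every accumulation point $t$ gives the unique $V$-partition with capacities $c$. Each $P_i(t)$ has interior points and therefore varies continuously near $t$. So the inverse map is continuous. The second assertion now follows from Theorem 4. □

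Next we extend the theorem of [4] on clusters of prescribed sizes. As there, points on the boundary of several regions may be assigned to any of them.

**COROLLARY 3.** *Let $V$ be coherent, let $X\subset K$ be a set of $m$ points, and let $b_1,\dots,b_n$ be positive integers with sum $m$. There are offsets $t$, for which the possibly degenerate polytopes $P_i(t)$ cover $K$, and a partition of $X$ into clusters $X_i\subseteq P_i(t)$ with $|X_i|=b_i$.*

PROOF. For each $x\in X$, take distributions $\mu_x^k$ on $K$ converging weakly to the unit mass at $x$. Apply Theorem 1 to their average over $X$, with capacities $b_i/m$, to obtain bounded offsets $t^k$. The matrix with entries $\mu_x^k(P_i(t^k))$ has row sums 1 and column sums $b_i$.

Pass to a subsequence along which the matrices converge and $t^k\to t$. The sets $P_i(t)$ cover $K$, and the limit entry at $(x,i)$ vanishes unless $x\in P_i(t)$. By the integrality of transportation polytopes, there is a $0$–$1$ matrix with the same row and column sums and no larger support. It defines the clusters. □

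For sites, the partition is found in [4] by maximizing a concave function of the weights. For log-concave densities, such as the uniform one, there is a substitute in terms of the offsets.

**COROLLARY 4.** *Let $V$ be coherent and let $\mu$ have a log-concave density. Then*
$$g(t)=\sum_i c_i\log\frac{\mu(P_i(t))}{c_i}$$
*is concave, with values in $[-\infty,0]$. Its maximum is $0$, attained exactly when $P(t)$ is the $V$-partition with capacities $c$.*

PROOF. The set of pairs $(x,t)$ with $x\in P_i(t)$ is convex. Concavity thus follows from Prékopa's theorem [17] that marginals of log-concave functions are log-concave. From $\log a\le a-1$ we get $g(t)\le\sum_i\mu(P_i(t))-1\le0$, with $g(t)=0$ if and only if $\mu(P_i(t))=c_i$ for all $i$. Such offsets exist by Theorem 1. □

Finally, we show that Theorem 1 cannot be obtained by replacing squared distance with another cost. For $0<a<1/2$, divide the unit square into the five rectangles
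$$P_1^a=[0,1-a]\times[0,a],\qquad P_2^a=[1-a,1]\times[0,1-a],$$
$$P_3^a=[a,1]\times[1-a,1],\qquad P_4^a=[0,a]\times[a,1],\qquad P_5^a=[a,1-a]^2 .$$
Put $v_{ij}=(1,0)$ for $ij=12,42,43,45,52$, and $v_{ij}=(0,1)$ for $ij=13,14,15,23,53$. The relations $<_u$ are the orders $1,4,5,2,3$ and $2,1,5,3,4$ and their reverses. So $V$ is coherent, and every $P^a$ is a $V$-partition.

For $a<b$, choose sets $D_i\subseteq P_i^a\cap P_{i+1}^b$ of equal positive area, where $i$ runs cyclically through $1,\dots,4$. Moving each $D_i$ from region $i$ to region $i+1$ preserves the areas of $P^a$, and the reverse move preserves those of $P^b$. For any integrable cost of assigning points to indices, the two moves change the total cost by opposite amounts. Hence $P^a$ and $P^b$ cannot both be the unique cheapest assignments for their areas.

## 7. Concluding Remarks

Two questions remain open. First, our existence proof in the plane is topological. Can the clusters of Corollary 3 be computed in polynomial time for every coherent system? The insertion algorithm of [4] does this for planar sites, but it relies on weights. Second, the speeds in (5) could be allowed to depend on the position. Which conditions on direction fields $v_{ij}(x)$ guarantee a unique partition, now with curved edges, for all capacities?
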